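\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[boxruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\View}{\mathrm{View}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\ii}{\mathrm{i}}

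\title{The Price of Drop-outs in Shuffle Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A shuffle protocol is \emph{robustly} private if its messages remain
differentially private when some of its $n$ users drop out. If nobody may drop
out, the shuffle model is as accurate as a trusted curator. If two thirds of the
users may, it inherits lower bounds from pan-privacy: on a domain of size $k$,
error $\sqrt k$ for counting distinct elements and $k^{2/3}$ samples for
uniformity testing. We ask what it costs to tolerate exactly $t$ drop-outs.

For $t$ up to $n/\mathrm{polylog}(1/\delta)$, we answer this within logarithmic
factors. The optimal error for distinct elements is
$\tilde\Theta(\sqrt t/\eps)$, however large $n$ and $k$ are. Sublinear
uniformity testing takes $\tilde\Theta(\sqrt k\,t^{1/4})$ samples. The two
pan-private rates are thus endpoints of one law, in which $t$ drop-outs act like
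replacing $\eps$ by $\eps/\sqrt t$. Finally, we show that the first drop-out has
a price of its own. On large datasets, the optimal error of a join query with
payoff matrix $h$ is $\tilde\Theta(\gamma_2(h)\sqrt t/\eps)$, where $\gamma_2$ is
the factorization norm. For one query of constant sensitivity, a single drop-out
raises the error from $O(1/\eps)$ to $\lfloor n/2\rfloor$. All results are
information-theoretic, and our protocols are not efficient.
\end{abstract}

\section{Introduction}
Differential privacy~\cite{DMNS06} limits what a computation reveals about any
one of its inputs. In the shuffle model~\cite{CSUZZ19}, each of $n$ users turns a
record into messages, the messages are published in random order, and the
published list must be differentially private. Users therefore depend on each
other for their privacy.

Balcer, Cheu, Joseph, and Mao~\cite{BCJM21} addressed this dependence by defining
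\emph{robust} shuffle privacy, which must hold whenever a $\gamma$ fraction of
the users take part. They converted robust protocols into pan-private
algorithms~\cite{DNPRY10}. For $\gamma=1/3$, they concluded that counting
distinct elements needs error $\Omega(\sqrt k)$ and that purely private
uniformity testing needs $\Omega(k^{2/3})$ samples. They also gave protocols with
these exponents. Robustness is essential to the lower bounds: Bitansky, Erabelli,
Garg, and Ishai~\cite{BEGI25} later showed that, without it, shuffle protocols
match the central model.

These results leave out the case a deployment is most likely to face, where most
users are honest and a few are not. The conversion pads both ends of a stream
with $\gamma n$ dummy users, so it says nothing once a majority is honest. The
known robust protocols, meanwhile, keep their polynomial dependence on $k$ or $n$
even if only one user may leave. Is this cost incurred at the first drop-out, at
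the loss of the majority, or gradually? We show that for both problems it is
incurred gradually, and we find the rate.

\subsection{Our Contributions}
Call a protocol \emph{$t$-robust} if it stays $(\eps,\delta)$-private after $t$
users drop out. We work in the model of~\cite{BCJM21}: there is one round, and
all users run the same randomizer. Our lower bounds allow public randomness, and
our protocols use none. Figure~\ref{fig:results} summarizes the results.

\begin{enumerate}
\item We give a $t$-robust protocol for distinct elements with error
$O(\sqrt{t\log(1/\delta)}/\eps)$ whenever $n\ge Ct\log^4(1/\delta)$
(Theorem~\ref{thm:upper}). Earlier robust protocols have error of order at least
$\sqrt{\min(n,k)}$. We show that error $\Omega(\sqrt t/\eps)$ is necessary
(Theorem~\ref{thm:de-lower}).
\item We show that $t$-robust $\alpha$-uniformity testing needs
$\Omega(\sqrt k\,t^{1/4}/(\alpha\sqrt\eps))$ samples
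(Theorem~\ref{thm:ut-lower}), and we give a matching tester in the regime
$n\le k$ (Theorem~\ref{thm:ut-upper}). In particular, the $\Omega(k^{2/3})$ bound
of~\cite{BCJM21} extends to approximate privacy, and it holds even when $99\%$ of
the users are honest.
\item We determine the error of every join query on large datasets, for $\eps$
below an absolute constant (Theorems~\ref{thm:join-upper}
and~\ref{thm:join-lower}). From the first drop-out on, it is governed by a
factorization norm, which can far exceed the sensitivity. For one query of
sensitivity $2$, no $1$-robust protocol does better than always answering $0$
(Theorem~\ref{thm:one}). So the equivalence between the shuffle and central
models does not survive a single drop-out.
\end{enumerate}

\begin{figure}[h]
\centering\small
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{|c|c|c|c|}
\hline
Drop-outs & Distinct elements & $\alpha$-uniformity testing & Join query $f_h$\\
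\hline\hline
None~\cite{BEGI25} & $\Theta(1/\eps)$ &
$\Theta\big(\frac{\sqrt k}{\alpha^2}+\frac{\sqrt k}{\alpha\sqrt\eps}\big)$~\cite{ASZ18}
& $O(\|h\|_\infty/\eps)$\\
\hline
$t\ge1$ (this work) & $\tilde\Theta(\sqrt t/\eps)$ &
$\tilde\Theta\big(\frac{\sqrt k}{\alpha^2}+\frac{\sqrt k\,t^{1/4}}{\alpha\sqrt\eps}+t\big)$
& $\tilde\Theta(\gamma_2(h)\sqrt t/\eps)$\\
\hline
$2n/3$~\cite{BCJM21} & $\Theta(\sqrt k)$ &
$\tilde O(k^{2/3})$; $\Omega(k^{2/3})$ if $\delta=0$ & \\
\hline
\end{tabular}
\caption{Additive error (for large $n$ and $k$) and sample complexity (when it is
below $k$), for small $\delta>0$. In the middle row, tildes hide powers of
$\log(1/\delta)$. The last row takes $\eps$ and $\alpha$ to be constants.}
\label{fig:results}
\end{figure}

The communication cost of our protocols is finite but far from polynomial. They
settle what the model permits, and they show that no argument from privacy alone
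can substantially improve our lower bounds.

\subsection{Related Work}
The closest work is that of Balcer et al.~\cite{BCJM21}, whose lower bounds build
on pan-private bounds of Mir, Muthukrishnan, Nikolov, and Wright~\cite{MMNW11}
and of Amin, Joseph, and Mao~\cite{AJM20}. Cheu and Ullman~\cite{CU21} applied
the same conversion to learning and selection, again with $\gamma=1/3$. Chen,
Ghazi, Kumar, and Manurangsi~\cite{CGKM21} gave a robust distinct elements
protocol with low communication and error $\tilde O(\sqrt{\min(n,k)})$. They also
showed that a sum of inner products modulo $2$ is hard for two-party privacy, and
Theorem~\ref{thm:one} uses a query of the same kind. Canonne and Lyu~\cite{CL22}
simplified the $k^{2/3}$ tester, and Cheu and Yan~\cite{CY21} gave a purely
private one.

Beimel, Haitner, Nissim, and Stemmer~\cite{BHNS20} showed that two rounds of
shuffling match the central model against a semi-honest minority. They also
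constructed a promise problem that becomes unsolvable in one round once a
prescribed fraction of the users collude. Their coalition reruns the analyzer on
inputs of its choice, as does the intruder of~\cite{MMNW11}. Our lower bounds
start from this observation too. Indeed, the attack of~\cite{MMNW11}, run on $t$
elements, already points to a $\sqrt t$ bound for distinct elements at constant
$\eps$. In place of a reconstruction attack, we bound the effect of correlating
two users. This gives the dependence on $\eps$ and applies to all three problems.

Halevi, Ishai, Kushilevitz, and Rabin~\cite{HIKR23} introduced additive
randomized encodings. Their robust variant leaks only a \emph{residual function},
a notion from~\cite{HLP11}, and they constructed it from ideal obfuscation. We
need a statistical version for $t<n/3$ as a tool. Knowing no published statement,
we derive it in Appendix~\ref{app:transfer} from~\cite{BGW88,BEGI25}. It does not
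give differential privacy by itself, as Theorem~\ref{thm:one} shows: the task is
to design a function whose residual is private. For this we use Gaussian process
noise, following Hall, Rinaldo, and Wasserman~\cite{HRW13}, and random
committees, which go back to Bracha~\cite{Bra87}. Edmonds, Nikolov, and
Ullman~\cite{ENU20} used factorization norms to characterize workloads of linear
queries. Here such a norm governs a single nonlinear query.

\subsection{Organization}
Section~\ref{sec:prelims} fixes definitions. Section~\ref{sec:de} treats distinct
elements and develops the tools that we reuse for uniformity testing
(Section~\ref{sec:ut}) and join queries (Section~\ref{sec:join}).
Section~\ref{sec:conc} lists what remains open.

\section{Preliminaries}\label{sec:prelims}
We write $[k]=\{1,\dots,k\}$. Data universes are finite. Throughout,
$0<\eps\le1$, $0\le\delta\le1/2$, and $1\le t<n$. Upper bounds assume $\delta>0$.
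Distances between distributions are in total variation.

\subsection{Differential Privacy}
Datasets $\vec x,\vec x'$ of equal length are \emph{neighbors}, written
$\vec x\sim\vec x'$, if they differ in at most one record.

\begin{definition}[Differential Privacy~\cite{DMNS06}]
An algorithm $\mathcal M$ is \emph{$(\eps,\delta)$-private} if
$\Pr[\mathcal M(\vec x)\in E]\le e^\eps\Pr[\mathcal M(\vec x')\in E]+\delta$ for
all $\vec x\sim\vec x'$ and all events $E$.
\end{definition}

Privacy is preserved by post-processing. We also use the Gaussian mechanism.

\begin{fact}[{\cite[Theorem A.1]{DR14}}]\label{fact:gauss}
If $\sigma>\|v\|_2\sqrt{2\ln(1.25/\delta)}/\eps$, then $N(0,\sigma^2I)$ and
$N(v,\sigma^2I)$ satisfy the above inequality in both directions.
\end{fact}

\subsection{Shuffle Privacy}
A shuffle protocol $\cP=(\cR,\cA)$ for $n$ users consists of a randomizer and an
analyzer. Each user applies $\cR$ to their record to obtain a list of messages.
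For a dataset $\vec x$ of any length, $\View(\vec x)$ consists of the public
randomness and all of these messages in random order. On $\vec x\in\cX^n$ the
output is $\cP(\vec x)=\cA(\View(\vec x))$. Its law depends only on the multiset
of records. We say that $\cP$ estimates $f$ with \emph{error} $\alpha$ if
$\Pr[|\cP(\vec x)-f(\vec x)|\le\alpha]\ge0.9$ for every $\vec x\in\cX^n$.

\begin{definition}[Robust Shuffle Privacy~\cite{BCJM21}]
$\cP$ is \emph{$t$-robust} if $\View$ is $(\eps,\delta)$-private on datasets of
each length $n-t,\dots,n$.
\end{definition}

This is the definition of~\cite{BCJM21} with $\gamma=1-t/n$. By post-processing
it suffices to check length $n-t$. The guarantee also covers $t$ users who
collude with the analyzer. As in~\cite{BCJM21}, accuracy is required only when
everyone takes part.

\section{Distinct Elements}\label{sec:de}
For $\vec x\in[k]^n$, let $D(\vec x)$ be the number of distinct elements in
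$\vec x$.

\subsection{Upper Bound for Robust Shuffle Privacy}
Our protocol handles a wider class of statistics, which we will need in
Section~\ref{sec:join}. Let each record be a pair in $[k]\times V$, consisting of
a label and a value. We identify a dataset with its histogram
$c=(c_1,\dots,c_k)$, where $c_j\in\Z_{\ge0}^V$ counts the values that have label
$j$. For $z\in\Z^V$ and $s\in\{\pm1\}^V$, write $|z|=\sum_vz_v$ and
$s^z=\prod_vs_v^{z_v}$.

\begin{definition}[Tally]
For $A\ge1$, an \emph{$A$-tally} is a statistic $f(c)=\sum_j\phi(c_j)$, where
$\phi$ is integer-valued and
\[
\phi(z)=A\cdot\ind{|z|=r}\cdot\E[\zeta s^z]
\]
for some integer $r\ge0$ and some random pair
$(\zeta,s)\in\{\pm1\}\times\{\pm1\}^V$.
\end{definition}

The number $k-D$ of absent elements is a $1$-tally, with $|V|=1$, $r=0$, and
$\zeta=s=1$.

An adversary who sees the messages of $n-t$ users can supply the other $t$ in
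every possible way. The following lemma, proved in Appendix~\ref{app:transfer},
lets us assume that it can do nothing more.

\begin{lemma}\label{lem:transfer}
Let $t<n/3$ and $\eta>0$, let $W$ and $Z$ be finite, and let $F\colon W^n\to Z$
be symmetric. There is a shuffle protocol without public randomness that outputs
$F(\vec w)$ with probability at least $1-\eta$ on every $\vec w\in W^n$.
Moreover, for every $\vec w\in W^{n-t}$, $\View(\vec w)$ is within $\eta$ of a
distribution determined by the \emph{residual function}
$F(\vec w,\cdot)\colon W^t\to Z$.
\end{lemma}

If the honest histogram is $c$, the adversary thus obtains an estimate of
$f(c+y)$ for every $y$ in the set $\cH$ of histograms of $t$ records. A single
noise value shared by these estimates would cancel in their differences.
Independent noise values could be averaged away. We use a noise field that
decorrelates over about $t$ records. It is indexed by the group
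$\T=\Z_{2t}^{[k]\times V}$, and histograms are reduced modulo $2t$ when used as
its arguments.

\begin{lemma}\label{lem:field}
For every $A$-tally $f$ there is a centered, translation-invariant Gaussian
process $G$ on $\T$ with unit variances and the following property. Let $K$ be
the covariance matrix of $(G(y))_{y\in\cH}$. For all neighboring $c,c'$ there is
a vector $v$ such that
\[
\big(f(c+y)-f(c'+y)\big)_{y\in\cH}=K^{1/2}v
\qquad\text{and}\qquad\|v\|_2\le22A\sqrt t .
\]
\end{lemma}
\begin{proof}
Let $\theta=e^{-1/t}$ and $p=1/(4t)$. For $z\in\Z_{2t}^V$, let
$\|z\|\in\{0,\dots,t\}$ be the distance from $\sum_vz_v$ to $0$ on the cycle
$\Z_{2t}$. Define
\[
\Lambda(z)=\Big(\theta^{\|z\|}-p\,\ind{\|z\|=0}\Big)+p\,\ind{\|z\|=0}\,\E[s^z].
\]
Both summands are positive semidefinite functions. The second is a multiple of
the indicator of a subgroup times an average of characters. The first is pulled
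back from $\Z_{2t}$, where its Fourier coefficients are
\[
\sum_{m=-t+1}^{t}\theta^{|m|}e^{\ii\pi lm/t}-p
=\frac{(1-(-1)^l\theta^t)(1-\theta^2)}{|1-\theta e^{\ii\pi l/t}|^2}-p
\ge(1-e^{-1})\tanh\frac1{2t}-p\ge0 .
\]
Also $\Lambda(0)=1$. So we may define $G$ by
$\E[G(y)G(y')]=\prod_j\Lambda(y_j-y'_j)$. Then $K$ is the entrywise product of
the matrices $K_j=(\Lambda(y_j-y'_j))_{y,y'\in\cH}$, which we bound from below in
two ways.

First, $\Lambda(z-z')-\Lambda(z)\Lambda(z')$ is a positive semidefinite kernel,
being a Schur complement at the point $0$. For $y\in\cH$ we have
$\Lambda(y_j)=\theta^{|y_j|}$. Hence
\begin{equation}\label{eq:first}
K_j\succeq q_jq_j^\top,\qquad\text{where }q_j(y)=\theta^{|y_j|}.
\end{equation}
Second, fix a label $a$, and let $u(y)=\phi(c_a+y_a)$ and $r'=r-|c_a|$. For
$y,y'\in\cH$, we have $\|y_a-y'_a\|=0$ exactly when $|y_a|=|y'_a|$. For any real
vector $\xi$, the Cauchy--Schwarz inequality and the second summand of $\Lambda$
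give
\begin{equation}\label{eq:second}
\langle\xi,u\rangle^2
\le A^2\,\E\Big(\sum_{y:|y_a|=r'}\xi_ys^{y_a}\Big)^2
\le A^2\sum_{m=0}^t\E\Big(\sum_{y:|y_a|=m}\xi_ys^{y_a}\Big)^2
\le\frac{A^2}p\,\xi^\top K_a\xi .
\end{equation}

Entrywise products preserve the order on positive semidefinite matrices. Using
\eqref{eq:second} for $a$ and \eqref{eq:first} for all other labels, we get
$K\succeq(p/A^2)\tilde u\tilde u^\top$, where
$\tilde u(y)=u(y)\theta^{t-|y_a|}$. On the support of $u$, the factor
$\theta^{t-|y_a|}$ is the constant $\theta^{t-r'}\ge1/e$. Thus
$uu^\top\preceq4e^2A^2tK$, which means that $u=K^{1/2}v_0$ for some $v_0$ of norm
at most $2eA\sqrt t$.

Neighboring histograms differ in at most two labels. The vector in the statement
is therefore a signed sum of at most four vectors like $u$, and $8e<22$.
\end{proof}

It remains to decide who draws $G$. A corrupt user who supplies a table of noise
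values can vary it and learn where it is read, which exposes the histogram. So we
shift the reading position by a random mask. But a corrupt user who contributes
to the mask can vary it, scan the table, and remove the noise. We therefore give
each table a committee, whose members all contribute to its mask. One honest
member makes the table harmless, and a fully honest committee makes it useful.

Users have no identities, so they claim seats on committees at random, and the
adversary can take any seat left vacant. We group committees into \emph{panels}
and use a panel only if each of its seats is claimed exactly once. Seats are
heavily oversubscribed, so a panel without double claims has few vacancies. The
parameters are
\begin{gather*}
b=40+\lceil\ln(1/\delta)\rceil,\qquad S=2b(b+1),\qquad q=S/n,\qquad
p_*=\big(S(1-q)^{n-1}\big)^S,\\
L=\lceil b/p_*\rceil,\qquad \sigma=108\,bA\sqrt{t\ln(3/\delta)}/\eps,
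\end{gather*}
and a large modulus $Q$. There are $L$ panels. Each has $2b$ committees of $b+1$
seats, and the first seat of a committee is its \emph{chair}. We write
$\lfloor x\rceil=\lfloor x+1/2\rfloor$.

\begin{algorithm}[h]
\caption{Local preprocessing}\label{alg:pre}
\KwIn{a record $x$}
\For{each seat of each panel, independently with probability $q$}{
Claim the seat\;
Draw a uniform mask in $\T$ and a fresh copy of $G$\;
Attach the mask and the table $\lfloor\sigma G(\cdot)\rceil\bmod Q$ to the claim\;
}
\Return $w=(x,\text{all claims and their attachments})$\;
\end{algorithm}

\begin{algorithm}[h]
\caption{The symmetric function $F$}\label{alg:F}
\KwIn{$w_1,\dots,w_n$, whose records have histogram $c$}
\For{each panel $\ell\in[L]$}{
\eIf{every seat of panel $\ell$ is claimed exactly once}{
For each committee $g$, let $T_g$ be its chair's table and $\beta_g$ the sum of its masks\;
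$o_\ell\gets b\,f(c)+\sum_{g=1}^{2b}T_g(c+\beta_g)\bmod Q$\;
}{$o_\ell\gets\bot$\;}
}
\Return $(o_1,\dots,o_L)$\;
\end{algorithm}

In the protocol $\cP_f$, each user runs Algorithm~\ref{alg:pre}, whose output
lies in a finite set. They pass this output to the protocol of
Lemma~\ref{lem:transfer} for the function $F$ of Algorithm~\ref{alg:F}, with
$\eta=\delta/100$. The analyzer reads each $o_\ell\ne\bot$ as an integer in
$(-Q/2,Q/2]$ and returns the average of the values $o_\ell/b$.

\begin{theorem}\label{thm:upper}
Let $f$ be an $A$-tally and let $n\ge2S^2t=\Theta(t\log^4(1/\delta))$. Then
$\cP_f$
\begin{enumerate}[label=\Roman*.]
\item is $t$-robust;
\item estimates $f$ with error $O\big(A\sqrt{t\log(1/\delta)}/\eps\big)$.
\end{enumerate}
In particular, $D$ can be estimated $t$-robustly with error
$O(\sqrt{t\log(1/\delta)}/\eps)$ for every $k$.
\end{theorem}
\begin{proof}
\underline{Privacy (I)}: Consider $n-t$ honest users with histogram $c$. We first
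study their pattern of claims, which is independent of the data. Call a panel
\emph{open} if none of its seats has two honest claims. On every other panel the
residual function is constantly $\bot$. Since $(1-q)^{tS}\ge1-tS^2/n\ge1/2$, a
panel is open with probability
\[
\Big((1-q)^{n-t-1}\big(1-q+(n-t)q\big)\Big)^S
\le p_*(1-q)^{-tS}(1+1/S)^S\le2e\,p_* .
\]
The expected number of open panels is thus at most $2e(b+1)\le6b$. Given that a
panel is open, its seats are vacant independently, each with probability at most
$1/((n-t)q)\le2/S$.

Call the pattern \emph{good} if at most $12b$ panels are open and each of them
has at most $b$ vacancies. By a Chernoff bound and a union bound, the pattern is
good except with probability
\[
e^{-2b}+6b\binom S{b+1}\Big(\frac2S\Big)^{b+1}
\le e^{-2b}+12\Big(\frac{2e}b\Big)^b\le13e^{-b}\le\frac\delta{100}.
\]

Fix a good pattern. In each open panel, every committee has an honest member, and
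at least $b$ committees have no vacancy. \emph{Designate} $b$ of the latter. The
residual function can be computed from the following items, one for each
committee of an open panel:
\begin{enumerate}[label=(\alph*)]
\item for an undesignated committee, the sum in $\T$ of $c$ and its honest masks,
together with its chair's table if the chair is honest;
\item for a designated committee $g$, whose chair drew the field $G_g$, the
vector
\[
\big(f(c+y)+\sigma G_g(c+y+\beta_g)\big)_{y\in\cH}.
\]
\end{enumerate}
To see this, take any $t$ further inputs, whose records have histogram $y$. Their
claims and the pattern determine which panels output $\bot$. In any other panel,
these inputs and the items (a) determine the terms of the undesignated
committees. Since $f$ is integer-valued, rounding and adding the $y$-entries of
the $b$ items (b) gives $b\,f(c+y)$ plus the terms of the designated committees.

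The items are independent. Each item (a) includes a uniform mask, so its law does
not depend on $c$. By translation invariance, each item (b) is Gaussian with mean
$(f(c+y))_y$ and covariance $\sigma^2K$. There are at most $12b^2$ items (b). By
Lemma~\ref{lem:field}, their joint laws under neighbors $c,c'$ are the images,
under one affine map, of two Gaussians with covariance $\sigma^2I$ whose means
are at most $\sqrt{12}\,b\cdot22A\sqrt t$ apart. Fact~\ref{fact:gauss} applies
with parameters $(\eps,\delta/2)$.

Hence the residual function is $(\eps,0.51\delta)$-private. Passing to the view
through Lemma~\ref{lem:transfer} adds at most $(1+e^\eps)\eta<0.04\delta$ to the
second parameter.

\underline{Accuracy (II)}: With all $n$ users present, each panel independently
produces a value with probability $p_*$. So the number $N$ of values is at least
$b/2$, except with probability $e^{-b/8}<0.01$. Choose $Q$ so large that some
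value wraps around with probability at most $0.01$. Given the claims and masks,
the $2bN$ field values that are read are independent standard Gaussians. Without
wraparound, the output is therefore $f(c)$, plus a centered Gaussian of variance
$2\sigma^2/(bN)\le4\sigma^2/b^2$, plus a rounding error of at most $1$. The error
is at most $6\sigma/b+1$ with probability above $0.9$.
\end{proof}

\subsection{Lower Bound for Robust Shuffle Privacy}
Changing one record may change the probability of an output by about $\eps$. We
show that in a $t$-robust protocol, \emph{correlating} two records without
changing their marginals can change it by only about $\eps/\sqrt t$. The reason
is that the second record could be any of $t$ records supplied by the adversary.
We begin by recording what privacy says about such an adversary.

\begin{lemma}\label{lem:replay}
Let $\cP$ be $t$-robust and let $\chi$ map outputs to the complex unit disc. For
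$\vec x\in\cX^{n-t}$ and $\vec y\in\cX^t$, put
$g(\vec x,\vec y)=\E\,\chi(\cP(\vec x,\vec y))$. There are functions
$u_\omega(\vec y)$ bounded by $1$ and, for each $\vec x\sim\vec x'$, a real
function $\lambda_{\vec x,\vec x'}(\omega)$ bounded by $2\eps$, such that for all
$\vec y$,
\[
\Big|g(\vec x',\vec y)-g(\vec x,\vec y)-
\E_{\omega\sim\View(\vec x)}\big[\lambda_{\vec x,\vec x'}(\omega)\,u_\omega(\vec y)\big]\Big|
\le2\delta .
\]
\end{lemma}
\begin{proof}
Let $u_\omega(\vec y)$ be the expected value of $\chi$ when fresh messages for
$\vec y$ are shuffled into the view $\omega$ and the analyzer is run. Then
$g(\vec x,\vec y)=\E_{\omega\sim\View(\vec x)}u_\omega(\vec y)$. Let $P,P'$ be
densities of $\View(\vec x),\View(\vec x')$ with respect to a common measure.
Clip $P'$ pointwise to $[e^{-\eps}P,e^\eps P]$. By privacy, this changes $P'$ by
at most $2\delta$ in $L_1$. The clipped function has the form $(1+\lambda)P$ with
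$|\lambda|\le e^\eps-1\le2\eps$.
\end{proof}

\begin{lemma}\label{lem:corr}
Let $\cP$ be $t$-robust, and let $g$ be the probability of some output event as a
function of the dataset. Fix $\vec z\in\cX^{n-t-1}$, and let
$\vec Y=(Y_1,\dots,Y_t)$ be independent random records. Suppose that
$\kappa_1,\dots,\kappa_t\colon\cX^2\to\R$ satisfy, for all $x$ and $y$,
\[
\sum_{x'}\kappa_i(x',y)=0,\qquad\sum_{x'}|\kappa_i(x',y)|\le1,\qquad
\E\,\kappa_i(x,Y_i)=0 .
\]
Let $\rho\ge0$ satisfy $\E(\sum_x\kappa_i(x,Y_i)v(x))^2\le\rho^2$ for all $i$ and
all $v\colon\cX\to[-1,1]$; the value $\rho=1$ always does. Then
\[
\Big|\frac1t\sum_{i=1}^t\E\sum_x\kappa_i(x,Y_i)\,g(x,\vec z,\vec Y)\Big|
\le\frac{2\rho\eps}{\sqrt t}+2\delta .
\]
\end{lemma}
\begin{proof}
Fix a record $x_0$. Apply Lemma~\ref{lem:replay} to $(x_0,\vec z)\sim(x,\vec z)$,
and call the resulting function $\lambda_x$. The terms $g(x_0,\vec z,\vec Y)$
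cancel by the first condition. By the second, the average in the statement is
within $2\delta$ of
\[
\E\Big[u_\omega(\vec Y)\cdot\frac1t\sum_iw_i\Big],
\qquad\text{where }w_i=\sum_x\kappa_i(x,Y_i)\lambda_x(\omega)
\]
and $\omega\sim\View(x_0,\vec z)$ is independent of $\vec Y$. Given $\omega$, the
$w_i$ are independent and centered, with variance at most $4\rho^2\eps^2$. Now
apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{theorem}\label{thm:de-lower}
Let $n,k\ge16$. Every $t$-robust protocol for $D$ has error
\[
\alpha=\Omega\Big(\min\Big\{n,\ k,\ \frac{\sqrt{\min(t,k)}}\eps,\ \frac1\delta\Big\}\Big).
\]
\end{theorem}
\begin{proof}
Let $m=\lfloor\min(n,k)/2\rfloor$ and $R=\lfloor\min(n,k)/8\rfloor$. The protocol
is $t'$-robust for $t'=\min(t,R)=\Omega(\min(t,k))$. For $0\le r\le R$, consider
the random dataset in which $r$ random elements of $[k-1]$ occur twice, $m-2r$
other random elements of $[k-1]$ occur once, and all remaining users hold $k$. It
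has $m-r+1$ distinct elements. Fix an output event, and let $p_r$ be its
probability on this dataset.

Let $r<R$. Choose at random, without repetition from $[k-1]$, a set of $r$
elements that occur twice, a set of $m-2r-t'-1$ elements that occur once, and
$t'$ pairs of spare elements. The first two sets and $n-m$ copies of $k$ form
$\vec z$. Let $Y_i$ be a uniform member of the $i$th pair. For $x,y$ in that
pair, let $\kappa_i(x,y)$ be $1/2$ if $x=y$ and $-1/2$ otherwise. Let $\kappa_i$
vanish elsewhere.

Adding $Y_i$ to $(\vec z,\vec Y)$ gives the random dataset with parameter $r+1$,
and adding the partner of $Y_i$ gives the one with parameter $r$. So, averaged
over the choice of elements, each summand in Lemma~\ref{lem:corr} equals
$(p_{r+1}-p_r)/2$. Therefore
\[
|p_{r+1}-p_r|\le4\big(\eps/\sqrt{t'}+\delta\big).
\]

We have $\alpha\ge1/2$, since otherwise privacy on two neighbors with different
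counts would give $0.9\le0.1e+1/2$. Let $r=\lfloor2\alpha\rfloor+1\le4\alpha$. If
$r>R$, we are done. Otherwise a threshold event has $|p_r-p_0|\ge0.8$, and so
$16\alpha(\eps/\sqrt{t'}+\delta)\ge0.8$.
\end{proof}

\begin{corollary}
Let $k\ge\max(t,16)$, $0<\delta\le\eps/\sqrt t$, and $n\ge2S^2t$. The optimal
error of a $t$-robust protocol for $D$ is $\min\{n,k,\sqrt t/\eps\}$, up to a
factor $O(\sqrt{\log(1/\delta)})$.
\end{corollary}

\section{Uniformity Testing}\label{sec:ut}
Each user now holds an independent sample from an unknown distribution $\bD$ on
$[k]$, where $k\ge2$. Let $\bU$ be the uniform distribution.

\begin{definition}[Uniformity Testing]
A protocol is an \emph{$\alpha$-uniformity tester} if it accepts with probability
at least $2/3$ when $\bD=\bU$, and with probability at most $1/3$ when
$\|\bD-\bU\|_{\mathrm{TV}}>\alpha$.
\end{definition}

\subsection{Upper Bound for Robust Shuffle Privacy}
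When $n\le k$, non-uniform samples contain noticeably more repetitions than
uniform ones. This is the basis of known testers~\cite{Pan08,ASZ18}. We count
the repetitions with the protocol of Theorem~\ref{thm:upper}.

\begin{theorem}\label{thm:ut-upper}
For an absolute constant $C$, there is a $t$-robust $\alpha$-uniformity tester
whenever
\[
C\Big(\frac{\sqrt k}{\alpha^2}
+\frac{\sqrt k\,(t\ln(1/\delta))^{1/4}}{\alpha\sqrt\eps}
+t\ln^4\frac1\delta\Big)\le n\le k .
\]
\end{theorem}
\begin{proof}
Let $R=n-D(\vec x)$ and $\Delta=\alpha^2n^2/(11k)$. The tester estimates $R$
using Theorem~\ref{thm:upper}. It accepts if the estimate is at most
$\E_\bU R+\Delta/2$.

\underline{Privacy}: The view is that of the protocol in Theorem~\ref{thm:upper}.

\underline{Sample Complexity}: We have $\E_\bD R=\sum_j\psi(\bD(j))$, where
$\psi(z)=nz-1+(1-z)^n$. This function is convex, and $\psi''\ge n(n-1)/e$ on
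$[0,1/k]$ because $n\le k$. Expand each term around $1/k$; the linear parts sum
to zero. If $\bD$ is $\alpha$-far from $\bU$, this gives
\[
\E_\bD R-\E_\bU R\ge\frac{n(n-1)}{2e}\sum_{j:\bD(j)<1/k}\Big(\frac1k-\bD(j)\Big)^2
\ge\frac{n(n-1)\alpha^2}{2ek}\ge\Delta .
\]
Deleting a sample lowers $R$ by one if its value is repeated, and otherwise
leaves $R$ unchanged. At most $2R$ samples have repeated values, so the
Efron--Stein inequality gives $\mathrm{Var}(R)\le2\E R$. Also
$\E_\bU R\le n^2/(2k)$. Let $\Delta'=\max(\Delta,\E_\bD R-\E_\bU R)$. By
Chebyshev's inequality and $n\ge C\sqrt k/\alpha^2$,
\[
\Pr\big[|R-\E_\bD R|\ge\Delta'/4\big]\le\frac{16n^2}{k\Delta^2}+\frac{32}\Delta\le\frac15 .
\]
The other two terms in the hypothesis ensure that Theorem~\ref{thm:upper} applies
and gives error at most $\Delta/4$. So the tester errs with probability at most
$1/5+1/10$.
\end{proof}

\subsection{Lower Bound for Robust Shuffle Privacy}
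The acceptance probability of a tester is a polynomial in $\bD$. Its second
derivatives measure the effect of correlating two users, so Lemma~\ref{lem:corr}
bounds them. We integrate this bound over a continuous version of Paninski's
family~\cite{Pan08}.

\begin{theorem}\label{thm:ut-lower}
Let $\alpha\le1/240$ and $\delta\le\eps/\sqrt t$. Every $t$-robust
$\alpha$-uniformity tester has
\[
n=\Omega\Big(\frac{\sqrt k}{\alpha^2}+\frac{\sqrt k\,t^{1/4}}{\alpha\sqrt\eps}+t\Big).
\]
In particular, if $t\ge\beta n$, then
$n=\Omega\big(\beta^{1/3}k^{2/3}/(\alpha^{4/3}\eps^{2/3})\big)$.
\end{theorem}
\begin{proof}
The first term is necessary even without privacy~\cite{Pan08}, and $n>t$ by
definition. For the second term, let $d=\lfloor k/2\rfloor$, and name $2d$ of the
elements $(j,s)$, with $j\in[d]$ and $s=\pm1$. For $\theta\in[-1/2,1/2]^d$, let
$\bD_\theta(j,s)=(1+s\theta_j)/k$. A leftover element keeps mass $1/k$. Let $g$
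be the acceptance probability on a given dataset, and let $\Phi(\theta)$ be its
mean under $\bD_\theta^n$. By symmetry of $g$,
\[
\partial_j^2\Phi(\theta)=\frac{n(n-1)}{k^2}\sum_{s,s'}ss'\;
\E\,g\big((j,s),(j,s'),X_3,\dots,X_n\big),\qquad X_i\sim\bD_\theta .
\]

Fix $\theta$, and let $\tau_j$ be the sign of $\partial_j^2\Phi(\theta)$. Apply
Lemma~\ref{lem:corr} with $Y_i\sim\bD_\theta$ and
\[
\kappa_i\big((j,s),(j,s')\big)=\frac{\tau_jss'}{4(1+s'\theta_j)},
\]
with $\kappa_i=0$ elsewhere. The three conditions follow by summing over $s$ or
$s'$. Averaged over $\vec z\sim\bD_\theta^{n-t-1}$, each summand in the lemma
equals $\frac k{4n(n-1)}\sum_j|\partial_j^2\Phi(\theta)|$. Hence
\begin{equation}\label{eq:laplace}
\sum_j|\partial_j^2\Phi(\theta)|\le B:=\frac{16n^2\eps}{k\sqrt t}
\qquad\text{for all }\theta\in[-1/2,1/2]^d .
\end{equation}

Let $v$ be uniform on $[-1,1]^d$, and let $\Psi(u)=\E\,\Phi(uv)$ for
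$0\le u\le1/2$. Integration by parts in each $v_j$ gives
\[
\Psi'(u)=\sum_j\E\big[v_j\,\partial_j\Phi(uv)\big]
=u\sum_j\E\Big[\frac{1-v_j^2}2\,\partial_j^2\Phi(uv)\Big].
\]
By \eqref{eq:laplace}, $|\Psi(u)-\Psi(0)|\le u^2B/4$.

Take $u=120\alpha$. By Markov's inequality, with probability at least $0.9$ more
than half of the $|v_j|$ exceed $1/20$. In that case
$\|\bD_{uv}-\bU\|_{\mathrm{TV}}=\frac uk\sum_j|v_j|>\frac{ud}{40k}\ge\alpha$.
So $\Psi(u)\le0.4$, while $\Psi(0)\ge2/3$. It follows that $u^2B\ge1$, which
gives the second term. The last claim follows by substituting $t\ge\beta n$ and
solving for $n$.
\end{proof}

\section{Join Queries}\label{sec:join}
So far, $t$ drop-outs have had the same effect as running a central algorithm
with parameter $\eps/\sqrt t$. We now show that other statistics can suffer much
more, and we identify the additional factor for a natural class.

\begin{definition}[Join Query]
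Let $V$ be the disjoint union of sets $V_1,V_2$ of size $d$, and let
$h\colon V_1\times V_2\to\Z$ be nonzero. On the universe $[k]\times V$, the
\emph{join query} $f_h$ is a sum over labels. A label contributes $h(a,b)$ if it
is held by exactly two users, with values $a\in V_1$ and $b\in V_2$. Otherwise it
contributes $0$.
\end{definition}

For example, a label may identify a transaction whose two parties each hold a
private attribute. The sensitivity of $f_h$ is at most $2\|h\|_\infty$, where
$\|h\|_\infty$ is the largest absolute entry. Without drop-outs, error
$O(\|h\|_\infty/\eps)$ is therefore achievable~\cite{DMNS06,BEGI25}.

The \emph{factorization norm} $\gamma_2(h)$ is the least value of
$\max_a\|u_a\|_2\cdot\max_b\|v_b\|_2$ over all representations
$h(a,b)=\langle u_a,v_b\rangle$. We use these standard properties.

\begin{fact}[see~\cite{LSS08,LS09}]\label{fact:gamma}
For real matrices:
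\begin{enumerate}[label=(\roman*)]
\item $\gamma_2(h)\ge\|h\|_\infty$, and $\gamma_2$ is submultiplicative under
entrywise products;
\item $h/(2\gamma_2(h))$ is a convex combination of rank-one sign matrices
(Grothendieck's inequality);
\item $\gamma_2(h)$ is the maximum, over probability distributions $\mu$ and
$\nu$, of the trace norm of the matrix
$\big(\sqrt{\mu(a)\nu(b)}\,h(a,b)\big)_{a,b}$.
\end{enumerate}
\end{fact}

\subsection{Upper Bound for Robust Shuffle Privacy}
\begin{theorem}\label{thm:join-upper}
If $n\ge2S^2t$, then $f_h$ can be estimated $t$-robustly with error
$O\big(\gamma_2(h)\sqrt{t\log(1/\delta)}/\eps\big)$.
\end{theorem}
\begin{proof}
Let $A=2\gamma_2(h)$. By Fact~\ref{fact:gamma}(ii), there is a random
$s'\in\{\pm1\}^V$ with $h(a,b)=A\,\E[s'_as'_b]$. Let $\zeta$ be an independent
uniform sign, and put $s=\zeta s'$ on $V_1$ and $s=s'$ on $V_2$. Then
$A\,\E[\zeta s_as_b]$ equals $h(a,b)$ for $a\in V_1$ and $b\in V_2$. It vanishes
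when $a$ and $b$ lie on the same side. So $f_h$ is an $A$-tally with $r=2$, and
Theorem~\ref{thm:upper} applies.
\end{proof}

\subsection{Lower Bounds for Robust Shuffle Privacy}
On random data, the fluctuations of $f_h$ can exceed the error that we want to
rule out. We therefore compare the estimate with the true value directly, through
the characteristic function of their difference.

\begin{theorem}\label{thm:join-lower}
Let $\eps\le1/200$, $\delta\le\eps/\sqrt{dt}$, and $\min(n,k)\ge4dt/\eps^2$.
Every $t$-robust protocol for $f_h$ has error at least
$\gamma_2(h)\sqrt t/(1000\eps)$.
\end{theorem}
\begin{proof}
\underline{The data}: Let $\mu,\nu$ attain the maximum in
Fact~\ref{fact:gamma}(iii). Let $O$ be an orthogonal matrix whose inner product
with $(\sqrt{\mu(a)\nu(b)}\,h(a,b))_{a,b}$ is $\gamma_2(h)$. On the support of
$\mu\times\nu$, define $\kappa_0(a,b)=O(a,b)/\sqrt{\mu(a)\nu(b)}$. Under
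$\mu\times\nu$, every real matrix $M$ satisfies
$|\E[\kappa_0M]|\le\gamma_2(M)$, with equality for $M=h$.

Let $m$ be the least multiple of $t$ that is at least $dt/\eps^2$. For $j\in[m]$,
draw $X_j=(a_j,\sigma_j)$ and $Y_j=(b_j,\tau_j)$, where $a_j\sim\mu$,
$b_j\sim\nu$, and $\sigma_j,\tau_j$ are uniform signs, all independent. The $j$th
\emph{left user} holds $(j,a_j)$ if $\sigma_j=1$, and the $j$th \emph{right user}
holds $(j,b_j)$ if $\tau_j=1$. Everyone else, including each user whose sign is
$-1$, holds one fixed record with label $k$. The value of the query is then
$f=\sum_jh_j$, where $h_j=h(a_j,b_j)\ind{\sigma_j=\tau_j=1}$.

Let $\kappa((a,\sigma),(b,\tau))=\sigma\tau\kappa_0(a,b)$. This has mean zero in
each argument separately. Since $O$ is orthogonal,
\begin{equation}\label{eq:kappa}
\E\,\kappa^2\le d,\qquad
\E_Y\big(\E_X[\kappa(X,Y)v(X)]\big)^2\le\|v\|_\infty^2\quad\text{for all real }v.
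\end{equation}

Let $\xi=100\eps/\sqrt t\le1/2$ and $\vartheta=\xi/\gamma_2(h)$. Suppose for
contradiction that the output $\hat f$ has error at most $1/(10\vartheta)$.
Define
\[
Z=e^{\ii\vartheta(\hat f-f)},\qquad N_j=\kappa(X_j,Y_j)\,e^{\ii\vartheta h_j},
\qquad T=\frac1m\sum_{j=1}^m\E[ZN_j].
\]

\underline{Accuracy makes $T$ large}: We have $|\E Z|\ge0.9\cos(0.1)-0.1\ge3/4$.
Expanding the exponential entrywise and using Fact~\ref{fact:gamma}(i),
\[
|\E N_j|=\frac14\Big|\E\big[\kappa_0(e^{\ii\vartheta h}-1)\big]\Big|
\ge\frac14\Big(\xi-\sum_{l\ge2}\frac{\xi^l}{l!}\Big)\ge\frac\xi8 .
\]
The $N_j$ are i.i.d., so by \eqref{eq:kappa} their average has standard deviation
at most $\sqrt{d/m}\le\eps/\sqrt t$. Hence $|T|\ge3\xi/32-\eps/\sqrt t$.

\underline{Privacy makes $T$ small}: Split $[m]$ into blocks of size $t$. Fix a
block $J$, and condition on all $X_j,Y_j$ with $j\notin J$. Let $\vec y$ be the
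records of the right users in $J$, and let $\vec x$ be all other records. We use
Lemma~\ref{lem:replay} with $\chi(o)=e^{\ii\vartheta o}$. For $j\in J$, obtain
$\vec x'$ from $\vec x$ by replacing $X_j$ with an independent copy $X'$. Since
$f-h_j$ does not involve $X_j$, and $\kappa$ has mean zero in its first argument,
\[
\E[ZN_j]=\E\Big[\kappa(X',Y_j)\,e^{-\ii\vartheta(f-h_j)}
\big(g(\vec x',\vec y)-g(\vec x,\vec y)\big)\Big].
\]
By Lemma~\ref{lem:replay}, this is within $2\delta\sqrt d$ of
$\E[w_j\,e^{\ii\vartheta h_j}\,U]$, where $\omega\sim\View(\vec x)$ and
\[
w_j=\E_{X'}\big[\kappa(X',Y_j)\lambda_{\vec x,\vec x'}(\omega)\big],\qquad
U=e^{-\ii\vartheta f}u_\omega(\vec y).
\]
Given $\omega$ and $(X_j)_{j\in J}$, the $w_j$ are independent and centered, and
by \eqref{eq:kappa} each has variance at most $4\eps^2$. The factor $U$ is
bounded by $1$ and is the same for all $j\in J$. Also
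$|e^{\ii\vartheta h_j}-1|\le\xi$. Averaging over $j\in J$, and then over the
conditioning and the blocks, gives
\[
|T|\le\frac{2\eps}{\sqrt t}+2\eps\xi+2\delta\sqrt d\le\frac{4\eps}{\sqrt t}+\frac\xi{100}.
\]
So $|T|\le5\eps/\sqrt t$, whereas accuracy gave $|T|>8\eps/\sqrt t$.
\end{proof}

When $d$ is large compared to $n$, one drop-out is enough to rule out all
accuracy.

\begin{theorem}\label{thm:one}
For every $n\ge2$ there is a join query $f_h$, with $\|h\|_\infty=1$ and a
universe of size $O(n^3)$, for which every $1$-robust protocol with
$\delta\le1/(8n)$ has error at least $\lfloor n/2\rfloor$. The constant answer
$0$ achieves this error.
\end{theorem}
\begin{proof}
Let $k=n$ and $m=\lfloor n/2\rfloor$, and let $d$ be the least power of two that
is at least $128n^2$. Let $h$ be the tensor product of a Hadamard matrix of order
$d/2$ with $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. Its
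rows and columns sum to zero, and its operator norm is $\sqrt{2d}$. Clearly
$|f_h|\le m$.

For $j\in[m]$, give two users the records $(j,a_j)$ and $(j,b_j)$. A leftover
user gets a fixed record with label $n$. Draw the pairs $(a_j,b_j)$
independently, the first $r$ uniformly from $h^{-1}(1)$ and the others uniformly
from $h^{-1}(-1)$. Let $p_r$ be the probability that the output is positive.

Apply Lemma~\ref{lem:corr} with $t=1$, with $Y_1=(r,b)$ for uniform $b\in V_2$,
and with $\kappa_1((r,a),(r,b))=h(a,b)/d$ and $\kappa_1=0$ elsewhere. The
operator norm of $h$ allows $\rho=\sqrt{2/d}\le1/(8n)$. Averaged over the other
pairs, the expression in the lemma is $(p_r-p_{r-1})/2$. So
$|p_r-p_{r-1}|\le4\rho\eps+4\delta\le1/n$, and $|p_m-p_0|\le1/2$. But $f_h=m$
when $r=m$, and $f_h=-m$ when $r=0$. Error below $m$ would therefore force
$p_m-p_0\ge0.8$.
\end{proof}

Combined with the two-round protocols of~\cite{BHNS20}, this separates one round
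from two against coalitions that contain a single user.

\section{Conclusion and Further Questions}\label{sec:conc}
For distinct elements and uniformity testing, the cost of robustness grows
polynomially with the number of drop-outs, from the central rate to the
pan-private one. For other statistics, the first drop-out can account for all of
it. We leave three questions.
\begin{enumerate}
\item \emph{Can the upper bounds be made efficient?} Even for $t=1$ and
negligible $\delta$, we do not know a protocol with polynomial communication that
counts distinct elements with polylogarithmic error.
\item \emph{What happens outside our parameter ranges?} Our estimation bounds
differ by a factor $\sqrt{\log(1/\delta)}$, our protocols need
$t=O(n/\log^4(1/\delta))$, and our tester needs $n\le k$. The lower bounds have
neither of the last two restrictions.
\item \emph{What replaces $\gamma_2$ for other statistics?} When three or more
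users share a label, Theorem~\ref{thm:upper} still gives an upper bound. We do
not know whether it is tight.
\end{enumerate}

\appendix
\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:transfer}}\label{app:transfer}
We use three known results.

\begin{fact}[Perfectly secure computation~\cite{BGW88,AL17}]\label{fact:bgw}
For $t<n/3$, every function $F\colon W^n\to Z$ on finite sets has an $n$-party
protocol $\Pi$ over private point-to-point channels, with bounded communication,
that is perfectly correct and perfectly secure against $t$ statically and
actively corrupted parties. In particular, for any adversary, the joint law of
the honest outputs and of all messages between honest and corrupt parties depends
on the honest inputs only through their residual function.
\end{fact}

Here broadcast is implemented by Byzantine agreement, which is also perfect for
$t<n/3$.

\begin{fact}[Two-party additive encodings~\cite{BEGI25}]\label{fact:are}
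For every function $\varphi(x,y)$ on finite sets and every $\eta_0>0$, there are
randomized maps $E_1,E_2$ into a finite abelian group with the following
properties for all $x,y$. The value $\varphi(x,y)$ can be decoded from
$E_1(x)+E_2(y)$ with probability at least $1-\eta_0$. This sum is within $\eta_0$
of a distribution $\mathrm{Sim}(\varphi(x,y))$ that depends only on that value.
\end{fact}

\begin{fact}[Sums by shuffling~\cite{IKOS06,BBGN19}]\label{fact:ikos}
For every finite abelian group, every $n$, and every $\eta_0>0$, there is a
randomizer on that group with the following property. The shuffled messages of
any $n'\le n$ users determine the sum of their inputs, and are within $\eta_0$ of
a distribution that depends only on $n'$ and that sum.
\end{fact}

We first suppose that the users are numbered and that only the sum of their
messages is published. The idea is that every user guesses the messages they
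would receive in $\Pi$, and neighboring views are checked for consistency, as
in~\cite{IKOS07}. Each successful check unlocks the next one.

\medskip\noindent\underline{One trial}: By padding, assume that $\Pi$ sends $M$
single bits on a fixed schedule, each between two distinct parties. Each bit is a
function of its sender's input, random tape, and earlier received bits. Define
these functions and the output function arbitrarily where $\Pi$ does not.

Let $\Gamma_{M+1}=\Z_{|Z|}$, identified with $Z$. For $m=M,\dots,1$, put
$\Gamma_{>m}=\Gamma_{m+1}\times\dots\times\Gamma_{M+1}$. For bits
$\beta,\hat\beta$ and a key $\kappa\in\Gamma_{>m}$, let
$\varphi_m((\beta,\kappa),\hat\beta)$ be $\kappa$ if $\beta=\hat\beta$ and $\bot$
otherwise. Let $\Gamma_m,E_1^m,E_2^m$ be the group and encoders that
Fact~\ref{fact:are} gives for $\varphi_m$.

Each user draws a tape, and a uniform guess $\hat\beta_m$ for each bit that they
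are scheduled to receive. From these they compute the bits $\beta_m$ that they
would send. They then contribute to a sum in
$\Gamma_1\times\dots\times\Gamma_{M+1}$ as follows.
\begin{itemize}
\item The sender of bit $m$ draws a uniform $\kappa_m\in\Gamma_{>m}$. They add
$E_1^m(\beta_m,\kappa_m)$ to coordinate $m$, and add $\kappa_m$ to the
coordinates after $m$.
\item The receiver of bit $m$ adds $E_2^m(\hat\beta_m)$ to coordinate $m$.
\item User $1$ adds their output in $\Pi$ to coordinate $M+1$.
\end{itemize}
The analyzer decodes the coordinates in order. It subtracts each key that it
recovers, and abandons the trial on seeing $\bot$.

\medskip\noindent\underline{Correctness}: The bit $\beta_m$ depends only on
inputs, tapes, and earlier guesses. So the bits $e_m=\beta_m\oplus\hat\beta_m$
are uniform, independent of each other, and independent of the tapes. With
probability $2^{-M}$ they all vanish, and the guesses form a true execution of
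$\Pi$. Barring a decoding error, the analyzer obtains $F(\vec w)$ in this case
and abandons the trial in every other case.

\medskip\noindent\underline{Privacy}: Fix $n-t$ honest users, and consider the
sum of their contributions. Call $m$ \emph{internal} if its sender and receiver
are both honest. Run $\Pi$ with the same honest tapes, against the adversary that
sends the uniform bit $\hat\beta_m$ whenever a corrupt party is to send bit $m$
to an honest one. Let $\Xi$ consist of all bits between honest and corrupt
parties in this execution, and of the output of user $1$ if that user is honest.
By Fact~\ref{fact:bgw}, the law of $\Xi$ is determined by the residual function.

As above, the bits $e_m$ for internal $m$ are uniform and independent of each
other, of the tapes, and of the adversary's bits. Let $\tau$ be the first
internal $m$ with $e_m=1$, or $M+1$ if there is none. Then $\tau$ has a fixed law
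and is independent of $\Xi$. For $m\le\tau$, each honestly sent bit $\beta_m$
agrees with the execution just described. So does the output of an honest user
$1$ when $\tau=M+1$.

For each internal $m$, replace the sum of the two encodings by a sample from
$\mathrm{Sim}(\kappa_m)$ if $e_m=0$, and from $\mathrm{Sim}(\bot)$ if $e_m=1$.
This changes the law by at most $M\eta_0$. If $\tau\le M$, the key $\kappa_\tau$
now occurs only as a pad, so the coordinates after $\tau$ are uniform and
independent of the others. The coordinates up to $\tau$ can be sampled from
$\tau$, $\Xi$, and fresh keys. Thus the honest sum is within $M\eta_0$ of a law
determined by the residual function.

Given $\eta_1>0$, run $\lceil2^M\ln(2/\eta_1)\rceil$ independent trials in
separate coordinates. Neither this number nor $M$ depends on $\eta_0$. For small
enough $\eta_0$, we therefore obtain a scheme for numbered users whose
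correctness and privacy errors are at most $\eta_1$.

\medskip\noindent\underline{Removing the numbering}: Each user draws a uniform
name from $[N]$ and sends it as a message. For each $n$-element set
$I\subseteq[N]$ there is a separate copy of the scheme. A user whose name lies in
$I$ acts in that copy as the party given by the rank of their name in $I$. Every
other user contributes a uniform group element to that copy. Users send their
contributions to all copies through Fact~\ref{fact:ikos}. If all names are
distinct, the analyzer decodes the copy indexed by the set of names.

Now consider $n-t$ honest users, and condition on their names being any given
distinct values. The copies are independent. If $I$ omits an honest name, the
honest sum in copy $I$ is uniform. Otherwise exactly $t$ parties are missing from
that copy. Since $F$ is symmetric, the honest sum is then within $\eta_1$ of a
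law determined by the names and $F(\vec w,\cdot)$. The names are independent of
the inputs. Taking $N\ge3n^2/\eta$, then $\eta_1=\eta/(3\binom Nn)$, and error
$\eta/3$ in Fact~\ref{fact:ikos} proves the lemma. \qed

\end{document}
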